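# The Price of Not Knowing the Code in Private Information Retrieval from MDS Array Coded Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private information retrieval (PIR) scheme is universal if its queries and responses are formed without knowledge of the storage code. Tajeddine, Gnilke and El Rouayheb gave such a scheme for non-colluding nodes, but used a parity check matrix when $b\ge2$ nodes collude. We ask what this knowledge is worth when $m$ files are stored with a linear $(n,k)$ MDS array code. Responses may be arbitrary nonlinear functions, the number of stripes is fixed while the symbol size grows, and the error probability is averaged over the code. Let $p=\binom{n-b}{k}/\binom nk$. For $kb\le n$ and every $m$, the optimal download cost is $\sum_{i<m}(1-p)^i$, the cost of a scheme of Zhang and Ge. For two files and all $1\le k,b<n$, it is $1+\mathbb E\min\{1,J/\mathbb EJ\}$ with $J$ hypergeometric, which is below their cost whenever $kb>n$. For $k+b\le n$, it tends to $1/p$ as $m\to\infty$, whereas cost $b+k$ is achievable when the code is known. Improving on any of these values by a constant requires information about the generator matrix amounting to a constant fraction of its size.

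## I. Introduction

Suppose that a user wants to download a file from a distributed storage system (DSS) without revealing which file it is. The user's software knows the number of nodes $n$, the number $k$ of nodes needed to recover the data, and the number $b$ of nodes that may collude. The storage code is chosen by someone else, perhaps at random, and may later be replaced. The user will need the code in order to decode. Is it also needed in order to ask?

For $b=1$, Tajeddine, Gnilke and El Rouayheb [1] showed that it is not. Their scheme achieves the asymptotically optimal communication price of privacy (cPoP) $n/(n-k)$ without reference to the generator matrix, and they call it *universal*. For $2\le b\le n-k$ they achieve cPoP $b+k$, but their queries are then built from the dual code. We study the optimal cPoP of a universal scheme under collusion, and how much must be known about the code to do better.

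**Example 1.** Let $n=4$ and $k=b=2$, and let $\mathbf e_f$ be the indicator vector of the wanted file. For each of the six pairs $I$ of nodes, the user draws a vector $\mathbf u_I$, uniformly subject to $\sum_I\mathbf u_I=\mathbf e_f$. Both nodes of $I$ project their data on $\mathbf u_I$. Whatever the MDS code, their two responses determine the corresponding combination of the files, and the six combinations add up to file $f$. Any two nodes miss one of the six vectors, so they learn nothing. The cPoP is $6$, against $4$ in [1]. We will show that, as the number of files grows, no universal scheme does better than $6$, even with nonlinear responses.

*PIR with a known code:* PIR was introduced in [2]. Its optimal download cost is known for $k=1$ [3], for $b=1$ [4], and in some two-file cases, including $k=n-1$ [7]. Generalized Reed–Solomon (GRS) codes allow cPoP $n/(n-k-b+1)$ [5]. The tight converses that we know of for other parameters assume linearity [7], [9], or linearity and a condition on the supports of the queries [8], [10].

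*PIR for arbitrary MDS codes:* The closest earlier work is that of Zhang and Ge [6], whose scheme sends every query to $k$ nodes, as in Example 1. It is universal, but [6] gives no matching converse. For two files, the disguise-and-squeeze schemes of [7], [9] download less for many parameters, in part by adapting the queries to the code. We know of no earlier converse that uses ignorance of the code.

*Contributions:* We consider linear MDS array codes with a fixed number of stripes and growing symbol size, and put no restriction on the response functions. We determine the optimal universal cPoP (i) for every number of files when $kb\le n$, (ii) for two files and all parameters, and (iii) in the limit of many files. It follows that the Zhang–Ge cost is optimal for every number of files if and only if $kb\le n$. We also show that (iv) the lower bounds survive partial knowledge of the code.

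The proofs rest on two lemmas. The first replaces an arbitrary scheme by random submodular functions on a lattice of subspaces. The second is a sampling inequality for such functions, in which the hypergeometric distribution is extremal.

## II. Model

*Distributed storage system:* Let $1\le k,b\le n-1$, and fix $\mathbb F=GF(q)$ with $q\ge\binom nk+2$. In particular $q\ge n$. Logarithms are to base $q$. A symbol is a vector in $\mathbb F^w$. Each of the $m$ files has $\alpha$ stripes of $k$ symbols, so it is a matrix $X^i\in\mathbb F^{\alpha\times kw}$. The files are independent and uniform. We stack them into $X\in\mathbb F^{N\times kw}$, where $N=m\alpha$.

A generator matrix is $G=[G_1\cdots G_n]$ with $G_l\in\mathbb F^{kw\times w}$, and node $l$ stores $Y_l=XG_l$. We call $G$ *MDS* if any $k$ of its blocks form an invertible matrix. These are the linear MDS array codes. They include the codes of [1], and the $b=1$ scheme of [1] works on all of them. A random square matrix is singular with probability less than $1/(q-1)$. By the union bound, at least a fraction $1/(q-1)$ of all $G$ are MDS.

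*PIR:* The user wants the file $X^f$.

**Definition 1.** A *scheme* has three stages.

1. *Request stage:* The user draws queries $Q_1,\dots,Q_n$, independently of $(X,G)$. For every set $B$ of $b$ nodes, the distribution of $(Q_l)_{l\in B}$ does not depend on $f$.
2. *Download stage:* Node $l$ returns a string $R_l$ over $\mathbb F$ that is an arbitrary function of $(Q_l,Y_l)$. For each query, the possible responses form a prefix-free set.
3. *Decoding stage:* The user estimates $X^f$ by a function of $f$, the queries, the responses and $G$.

The cPoP is the expected total length of the responses divided by $k\alpha w$. It is the same for all $f$ and all MDS $G$, because each $Y_l$ is uniform. The *error on a family* $\mathcal G$ of MDS matrices is the probability of a wrong estimate when $G$ is uniform in $\mathcal G$, maximized over $f$.

**Definition 2.** The *universal price of privacy* $\mathrm{cPoP}^*_m$ is the infimum of the numbers $D$ with the following property. For some fixed $\alpha$ and a sequence $w\to\infty$, there are schemes with cPoP at most $D$ whose error on the family of all MDS matrices tends to $0$.

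Throughout, $J$ is the size of the intersection of a fixed $k$-subset of $[n]$ with a uniformly random $b$-subset, and
$$p=\Pr(J=0)=\frac{\binom{n-b}k}{\binom nk},\qquad \mu=\mathbb EJ=\frac{kb}n,\qquad \gamma=\mathbb E\min\Big\{1,\frac J\mu\Big\}.$$
We write $\operatorname{avg}_B$ for the average over the $b$-subsets $B$ of $[n]$.

## III. Main Results

**Theorem 1.** *If $kb\le n$, then for every $m$,*
$$\mathrm{cPoP}^*_m=1+(1-p)+\dots+(1-p)^{m-1}.$$
*This value is attained with zero error on every MDS code.*

**Theorem 2.** *For all $1\le k,b\le n-1$,*
$$\mathrm{cPoP}^*_2=1+\gamma=2-\frac{\mathbb E|J-\mu|}{2\mu}.$$

If $kb>n$, then $\mu>1$ and $\Pr(0<J<\mu)>0$, so $\gamma<1-p$. The condition in Theorem 1 is therefore sharp.

**Theorem 3.** *If $k+b\le n$, then $\lim_{m\to\infty}\mathrm{cPoP}^*_m=\binom nk\big/\binom{n-b}k$.*

All three converses follow from the next theorem, in which the scheme has to work only on a very small fraction of the codes.

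**Theorem 4.** *Fix $\alpha$, $m$ and $\varepsilon,\delta>0$. Suppose that for infinitely many $w$ there are a family $\mathcal G_w$ of at least $q^{(nk-\delta)w^2}$ MDS matrices and a scheme with cPoP at most $D$ and error at most $\varepsilon$ on $\mathcal G_w$. Put $\theta=1-\varepsilon-4m\sqrt\delta$. Then*
$$D\ge\theta\,(1+\gamma+\dots+\gamma^{m-1}),\tag{1}$$
$$D\ge\frac{\theta}{p+\mu/m}.\tag{2}$$

The family of all MDS matrices qualifies for every $\delta>0$. Hence $\mathrm{cPoP}^*_m$ satisfies (1) and (2) with $\theta=1$.

**Remark 1.** Suppose that the user and all the nodes are first given a string of $\delta w^2$ field elements, computed from $G$ in any way. Suppose that for every MDS code they then achieve cPoP at most $D$ and error at most $\varepsilon$. The most frequent string is shared by at least $q^{(nk-\delta)w^2-1}$ MDS matrices, so (1) and (2) still hold as $w\to\infty$. With vanishing error, a constant gain over these bounds thus needs $\Omega(w^2)$ field elements of information about $G$. The whole matrix has $nkw^2$ entries.

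## IV. PIR Scheme Construction and Proof for $kb\le n$

### A. PIR scheme construction

We recall the scheme of [6] in a form that shows its universality. It is valid for all parameters. We use the following result of Sun and Jafar [3]. For $n'$ replicated servers of which $b'<n'$ collude, and over any sufficiently large field, there is a linear zero-error PIR scheme with cPoP $\sum_{i<m}(b'/n')^i$. A scheme over an extension of $\mathbb F$ is also $\mathbb F$-linear, with proportionally more stripes. For $b'=n'$ the same cost is achieved by downloading everything.

Introduce a virtual server for each $k$-subset $I\subseteq[n]$, and take $n'=\binom nk$ and $b'=(1-p)n'$. The user sends the query matrix $Q_I$ of virtual server $I$ to every node $l\in I$, which returns $Q_IY_l$.

*Decodability:* The responses $Q_IXG_l$, $l\in I$, determine $Q_IX$. The user applies the decoder of [3] to each column.

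*Privacy:* A set of $b$ nodes meets exactly $b'$ of the sets $I$.

*cPoP:* The $k$ responses together have the same size as $Q_IX$. Hence
$$\mathrm{cPoP}^*_m\le\sum_{i<m}(1-p)^i.\tag{3}$$

### B. Profiles

**Definition 3.** A *profile* on a finite-dimensional $\mathbb F$-space $V$ is a real function $\varphi$ on its subspaces such that $\varphi(V)=0$ and
$$0\le\varphi(W)-\varphi(W')\le\dim W'-\dim W\quad\text{for }W\subseteq W',$$
$$\varphi(W+W')+\varphi(W\cap W')\le\varphi(W)+\varphi(W')\quad\text{for all }W,W'.$$

For $V=\mathbb F^N$, one should think of $\varphi(W)$ as the number of symbols of information left in a response once the combinations of stripes in $W$ are known.

Given profiles $\varphi_1,\dots,\varphi_n$, a set $S\subseteq[n]$ and $t\ge0$, define
$$c_{S,t}(W)=t\dim W+\sum_{l\in S}\varphi_l(W),\qquad \psi_S(t;Z)=\min_{W\supseteq Z}c_{S,t}(W)-t\dim Z.$$
Write $\psi_S(t)=\psi_S(t;0)$ and $c=c_{[n],k}$. Each $c_{S,t}$ is submodular, and $\psi_S(t;Z)$ is the value of $\psi_S(t)$ for the profiles induced on $V/Z$.

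Let $E_f\subseteq\mathbb F^N$ be the coordinate subspace of the stripes of file $f$, and put
$$\Delta_f=\min_{W\supseteq E_f}c(W)-\min_Wc(W).$$
The following two lemmas are proved in the Appendix.

**Lemma 1.** *Under the hypotheses of Theorem 4, for each $f$ there is a distribution on $n$-tuples of profiles on $\mathbb F^N$, with expectation $\mathbb E_f$, such that:*

*(a) for $|B|=b$, the distribution of $(\varphi_l)_{l\in B}$ does not depend on $f$;*

*(b) $\mathbb E_f\sum_l\varphi_l(0)\le k\alpha D$;*

*(c) $\mathbb E_f\Delta_f\le(1-\theta)k\alpha$.*

**Lemma 2.** *Any $n$ profiles on a common space satisfy, for $0\le t\le b$,*
$$\operatorname{avg}_B\psi_B(t)\ \ge\ \frac{\psi_{[n]}(k)}k\;\mathbb E\min\{t,J\}.$$

Let $Z_f=E_1+\dots+E_f$, with $Z_0=0$. Suppose that $W'$ and $W''$ minimize $c$ among the subspaces containing $Z_{f-1}$ and $E_f$, respectively. Then $c(W'+W'')\le c(W')+c(W'')-c(W'\cap W'')$, so
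$$\min_{W\supseteq Z_f}c(W)\le\min_{W\supseteq Z_{f-1}}c(W)+\Delta_f.\tag{4}$$

### C. Proof of (1) and of Theorem 1

We remove one file at a time, as in [3], [4]. Put $r(Z)=\psi_{[n]}(k;Z)$. We claim that
$$r(Z)\ \ge\ \frac nb\operatorname{avg}_B\psi_B(\mu;Z)\ \ge\ \gamma\,r(Z).\tag{5}$$
The first inequality holds because $\frac nb\operatorname{avg}_Bc_{B,\mu}=c$. The second is Lemma 2 on $\mathbb F^N/Z$ with $t=\mu$.

Let $s_i$ be the expectation of the middle term of (5) at $Z=Z_i$. By Lemma 1(a), it does not depend on which file is requested. Also $s_m=0$. By (4), Lemma 1(c) and (5),
$$\mathbb E_f\,r(Z_{f-1})\ \ge\ \mathbb E_f\big[r(Z_f)+k\alpha-\Delta_f\big]\ \ge\ s_f+\theta k\alpha.$$
Hence $s_{f-1}\ge\gamma(s_f+\theta k\alpha)$ for every $f$. Since $r(0)\le\sum_l\varphi_l(0)$, Lemma 1(b) gives
$$k\alpha D\ \ge\ \mathbb E_1r(0)\ \ge\ \theta k\alpha+s_1\ \ge\ \theta k\alpha(1+\gamma+\dots+\gamma^{m-1}).$$
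This proves (1). If $kb\le n$, then $\mu\le1$ and so $\gamma=1-p$. Theorem 1 follows from (1) and (3). ∎

## V. PIR Scheme Construction and Proof for $m=2$

### A. PIR scheme construction

We follow the disguise-and-squeeze template of [7], [9]. Exterior products were used to disguise queries in [9]. The version below is independent of the code and meets the bound (1).

Let $\alpha=\binom nk$, and let $e_1,\dots,e_n$ be the standard basis of $\mathbb F^n$. Fix vectors $a_1,\dots,a_n$ in a $b$-dimensional subspace $A\subseteq\mathbb F^n$ such that any $b$ of them are independent. In the $\alpha$-dimensional space $\bigwedge^k\mathbb F^n$, put
$$V_l=e_l\wedge\textstyle\bigwedge^{k-1}\mathbb F^n,\qquad V'_l=a_l\wedge\bigwedge^{k-1}\mathbb F^n.$$
Both have dimension $\rho=\binom{n-1}{k-1}$.

The user draws independent uniform isomorphisms $\Gamma,\Gamma':\bigwedge^k\mathbb F^n\to\mathbb F^\alpha$. Node $l$ receives one subspace for each file, in reduced echelon form: $\Gamma V_l$ for the wanted file and $\Gamma'V'_l$ for the other. It also receives an independent uniform matrix $H_l\in\mathbb F^{h_l\times\rho w}$.

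The node projects its part of file $i$ on the basis received for that file, obtaining a vector $z_l^i\in\mathbb F^{\rho w}$. It returns
$$z_l^1+z_l^2\qquad\text{and}\qquad H_lz_l^1.$$

To specify $h_l$, write $z'_l$ for the vector belonging to the unwanted file. Let $d_l(G)$ be the rank of the linear map from that file to $(z'_1,\dots,z'_l)$, with $d_0=0$. This rank does not depend on $\Gamma'$. With expectation taken over all matrices $G$, set
$$h_l=\big\lceil\mathbb E(d_l-d_{l-1})+3w^{2/3}\big\rceil.$$

### B. Proof of Theorem 2

*Decodability:* Changing one column of $G$ changes $d_l$ by at most $\rho$. By the Efron–Stein inequality, $d_l$ has variance at most $nw\rho^2$. So all but an $o(1)$ fraction of the matrices satisfy $|d_l-\mathbb Ed_l|\le w^{2/3}$ for every $l$. The same is true among the MDS matrices, which have density at least $1/(q-1)$.

Fix such a $G$. The user knows both $H_lz^1_l$ and $H_lz^2_l$. Given $z'_1,\dots,z'_{l-1}$, the vector $z'_l$ lies in a known affine space of dimension $d_l-d_{l-1}\le h_l-w^{2/3}$. The map $H_l$ is injective on this space except with probability at most $q^{-w^{2/3}}$. The user thus recovers the $z'_l$ one after another and subtracts them from the sums.

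For a $k$-set $I$, the basis vector $e_I=\bigwedge_{l\in I}e_l$ lies in $V_l$ for each $l\in I$. The user therefore knows $(\Gamma e_I)X^fG_l$ for all $l\in I$, and hence $(\Gamma e_I)X^f$. As $I$ varies, this determines $X^f$.

*Privacy:* For $|B|=b$, some invertible map $g$ of $\mathbb F^n$ sends $e_l$ to $a_l$ for all $l\in B$. Then $\bigwedge^kg$ sends $V_l$ to $V'_l$ for all $l\in B$. So the independent tuples $(\Gamma V_l)_{l\in B}$ and $(\Gamma'V'_l)_{l\in B}$ have the same distribution.

*cPoP:* Write $\mathbb F^n=A\oplus A'$, so that
$$\textstyle\bigwedge^k\mathbb F^n=\bigoplus_j\bigwedge^jA\otimes\bigwedge^{k-j}A'.$$
The $j$th summand has dimension $\binom bj\binom{n-b}{k-j}=\alpha\Pr(J=j)$. Each $V'_l$ is the direct sum of its intersections with the summands, and it has a fraction $j/b$ of the dimension of the $j$th. So that summand contributes at most $\alpha\Pr(J=j)\min\{kw,\,nwj/b\}$ to $d_n$. Summing over $j$ gives $d_n\le\gamma k\alpha w$ for every $G$. The total download is
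$$n\rho w+\sum_lh_l\le(1+\gamma)k\alpha w+O(w^{2/3}).$$
Together with (1), this proves Theorem 2. ∎

## VI. Proof for $m\to\infty$

We first prove (2). Fix $f$ and a tuple of profiles. Let $W^*$ minimize $c$ among the subspaces containing $Z_f$, and let $d=\dim(W^*/Z_{f-1})$. The functions $\varphi_l(W)-\varphi_l(W^*)$, for $Z_{f-1}\subseteq W\subseteq W^*$, are profiles on $W^*/Z_{f-1}$. Denote their $\psi$-functions by $\psi^*$, and put $r^*=\psi^*_{[n]}(k)$. Then
$$kd-\Delta_f\le r^*\le\sum_l\varphi_l(0),\tag{6}$$
where the first inequality is (4).

Let $W_B$ minimize $c_{B,1}$ among the subspaces containing $Z_{f-1}$. By submodularity,
$$c_{B,1}(W_B+W^*)-c_{B,1}(W_B)\le c_{B,1}(W^*)-c_{B,1}(W_B\cap W^*)\le d-\psi^*_B(1).$$
Since $W_B+W^*\supseteq Z_f$, it follows that
$$\psi_B(1;Z_{f-1})-\psi_B(1;Z_f)\ge\alpha-d+\psi^*_B(1).$$
Lemma 2 gives $\operatorname{avg}_B\psi^*_B(1)\ge(1-p)r^*/k$. By (6) and Lemma 1,
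$$\mathbb E_f\operatorname{avg}_B\big[\psi_B(1;Z_{f-1})-\psi_B(1;Z_f)\big]\ \ge\ \alpha-\frac{\mathbb E_f\Delta_f}k-\frac{p\,\mathbb E_fr^*}k\ \ge\ \alpha(\theta-pD).$$
By Lemma 1(a), we may replace $\mathbb E_f$ by $\mathbb E_1$ on the left. The sum over $f$ then telescopes, and
$$m\alpha(\theta-pD)\le\mathbb E_1\operatorname{avg}_B\psi_B(1)\le\frac bn\,\mathbb E_1\sum_l\varphi_l(0)\le\mu\alpha D.$$
This proves (2) and completes Theorem 4. Theorem 3 follows from (2) and (3). ∎

## VII. Comparison to Known Bounds

For $k=1$ or $b=1$, Theorem 1 gives the values of [3], [4]. For $k=n-1$, Theorem 2 gives $(2n^2-3n+b)/(n^2-n)$, the optimum found in [7] for a known code. In these cases universality is free.

In general it is not. For $k+b\le n$, the scheme of [1] with cPoP $b+k$ extends to every code in our class once the code is known. Restrict the code to $k+b$ nodes. Its dual in $\mathbb F^{(k+b)w}$ projects onto any $b$ blocks. The user draws an independent uniform dual codeword for each stripe, adds $1$ at one wanted coordinate, and asks each node for a single inner product. The $b+k$ answers add up to the wanted field element.

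| $(n,k,b)$ | $m=2$, scheme of [6] | $\mathrm{cPoP}^*_2$ | $\lim_m\mathrm{cPoP}^*_m$ | Known code, $b+k$ [1] | Known GRS code [5] |
|---|---|---|---|---|---|
| $(4,2,2)$ | $11/6$ | $11/6$ | $6$ | $4$ | $4$ |
| $(6,2,2)$ | $8/5$ | $8/5$ | $5/2$ | $4$ | $2$ |
| $(6,3,3)$ | $39/20$ | $9/5$ | $20$ | $6$ | $6$ |
| $(16,8,8)$ | $\approx1.9999$ | $\approx1.9048$ | $12870$ | $16$ | $16$ |

For $k=b=n/2$ and many files, a user who knows the code can pay $n$, while a user who does not must pay $\binom n{n/2}$.

## VIII. Conclusion

We determined the universal price of privacy for linear MDS array codes when $kb\le n$, when $m=2$, and when $m\to\infty$. The converses allow nonlinear responses and partial knowledge of the code.

Several cases remain open. For $kb>n$ and finite $m\ge3$ we have only the bounds (1)–(3). The two-file scheme is proved to work on all but a vanishing fraction of the codes, not on every code. Finally, Theorem 4 keeps $\alpha$ fixed as $w$ grows, and it does not cover families as small as the scalar codes.

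## IX. Appendix

### A. Proof of Lemma 1

For a matrix $y$ with $N$ rows and a subspace $W\subseteq\mathbb F^N$, let $y|_W$ denote the map $v\mapsto vy$ on $W$. Given $Q_l$ and $y\in\mathbb F^{N\times w}$, consider the matrices $y'$ with $y'|_W=y|_W$. Define $\varphi_{l,y}(W)\in[0,N]$ by letting $q^{-w\varphi_{l,y}(W)}$ be the fraction of them that produce the same response as $y$.

Take $G$ uniform in $\mathcal G_w$ and set $\varphi_l=\varphi_{l,Y_l}$. The tuple $(\varphi_l)$ lies in a compact cube that does not depend on $w$. Pass to a subsequence along which its distribution converges weakly for each $f$. We show that the limits have the required properties.

*Profiles:* The equality $\varphi_l(\mathbb F^N)=0$ and the upper bound on $\varphi_l(W)-\varphi_l(W')$ hold by counting. Fix $Q_l$, and recall that $Y_l$ is uniform. Write $P_W(r)=\Pr(R_l=r\mid Y_l|_W)$. In the sums below, terms with a zero denominator are omitted. For $W\subseteq W'$,
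$$\mathbb E\,q^{w(\varphi_l(W')-\varphi_l(W))}\le\sum_r\mathbb EP_W(r)=1.$$
For any $W$ and $W'$, the restrictions of $Y_l$ to them are independent given its restriction to $W\cap W'$. Hence
$$\mathbb E\,q^{w(\varphi_l(W+W')+\varphi_l(W\cap W')-\varphi_l(W)-\varphi_l(W'))}\le\sum_r\mathbb E\frac{P_W(r)P_{W'}(r)}{P_{W\cap W'}(r)}\le1.$$
By Markov's inequality, each remaining inequality of Definition 3 fails by more than $\eta$ with probability at most $q^{-\eta w}$. So the limits are supported on profiles.

*Properties (a) and (b):* The tuple $(\varphi_l)_{l\in B}$ is a function of $(Q_l,Y_l)_{l\in B}$, which gives (a). Also $w\,\mathbb E\varphi_l(0)=H(R_l\mid Q_l)$ is at most the expected length of $R_l$, which gives (b).

*Property (c):* Fix $f$ and $\eta>0$, and let $Q$ denote all the queries. Let $\tau_l$ be $\varphi_l$ with its values rounded down to multiples of $\eta$. The pair $\sigma_l=(R_l,\tau_l)$ is a function of $(Q_l,Y_l)$. Put
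$$\hat c=\min_{W\supseteq E_f}\Big[k\dim W+\sum_l\tau_l(W)\Big].$$
Say that $X'$ *collides* with $X$ if it has the same $f$th file and yields the same $\sigma_1,\dots,\sigma_n$. Let $\pi=\pi(Q,G,X)$ be the probability that a uniform $X'$ collides with $X$. We bound $\pi$ from both sides.

**Claim 1.** *With probability at least $1-\varepsilon-o(1)$, we have $\pi\ge q^{-w(\min c+\eta)}$.*

*Proof.* Fix $Q$, $G$ and $W$. Let $\chi$ indicate correct decoding, and let
$$\Omega=\big(X|_W,\ (R_l)_l,\ (\tau_l)_l,\ \chi\big),$$
with probability mass function $P$. The pair $((\tau_l)_l,\chi)$ ranges over a set whose size $C$ does not depend on $w$.

Define a second mass function $\nu$ as follows. Draw $X|_W$ uniformly. For each $l$ independently, draw the response to a uniform $y'$ with $y'|_W=(XG_l)|_W$. Draw the last two components uniformly. At the actual value of $\Omega$ we have $\nu(\Omega)=q^{-wc(W)}/C$.

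For every $\beta>0$, the event $P(\Omega)<\beta\nu(\Omega)$ has probability at most $\beta$. If $\chi=1$, then every $X'$ with the same $\Omega$ is decoded correctly from the same responses. It therefore collides with $X$, and so $\pi\ge P(\Omega)$. Take $\beta=Cq^{-\eta w}$ and a union bound over $W$. ∎

**Claim 2.** *With probability $1-o(1)$, we have $\pi\le q^{-w(\hat c-4N\sqrt\delta-\eta)}$.*

*Proof.* We run many independent instances on the same $G$, a device used against precomputed advice in cryptography; see, e.g., [11].

The quantity $\Lambda(G)=\mathbb E[\pi q^{w\hat c}\mid G]$ is defined for every matrix $G$. For now, let $G$ be uniform over all matrices. Draw $T$ independent triples $(Q^{(t)},X_t,X'_t)$. Let $\xi_t$ equal $q^{w\hat c}$, computed from $Q^{(t)}$ and $X_tG$, if $X'_t$ collides with $X_t$, and let $\xi_t=0$ otherwise. Then $\mathbb E\Lambda^T=\mathbb E\,\xi_1\cdots\xi_T$.

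Condition on the first $t-1$ triples, on $Q^{(t)}$ and $X_t$, and on the products of all these data matrices with $G$. This fixes $\xi_1,\dots,\xi_{t-1}$ and the pairs $\sigma_l$ of $X_t$. Let $L\subseteq\mathbb F^{kw}$ be the span of the rows of these data matrices, so that $\dim L\le2NT$. Conditionally, the $G_l$ are independent and uniform subject to their values on $L$. Put
$$W(X'_t)=\{v\in\mathbb F^N:\ vX'_t\in L\}.$$
We use three facts.

- A collision forces $W(X'_t)\supseteq E_f$.
- For a given $W$, we have $\Pr(W(X'_t)=W)\le q^{-(kw-\dim L)\dim W}$.
- Given $X'_t$ with $W(X'_t)=W$, the matrices $X'_tG_l$ are independent, and each is uniform among the matrices with a prescribed restriction to $W$. This is because $X'_t$ embeds $\mathbb F^N/W$ in $\mathbb F^{kw}/L$.

If some matrix $y$ with the prescribed restriction yields $\sigma_l$, then the fraction of such matrices that yield $\sigma_l$ is at most $q^{-w\varphi_{l,y}(W)}\le q^{-w\tau_l(W)}$. There are at most $q^{N^2}$ subspaces. So the conditional expectation of $\xi_t$ is at most
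$$\sum_{W\supseteq E_f}q^{\dim L\,\dim W}\;q^{w(\hat c-k\dim W-\sum_l\tau_l(W))}\le q^{N^2+2N^2T}\le q^{3N^2T}.$$
Hence $\mathbb E\Lambda^T\le q^{3N^2T^2}$.

The family $\mathcal G_w$ has density at least $q^{-\delta w^2}$. By Jensen's inequality, the average of $\Lambda$ over $\mathcal G_w$ is at most $q^{\delta w^2/T+3N^2T}$. For $T=\lceil\sqrt\delta\,w/N\rceil$ this is at most $q^{4N\sqrt\delta\,w+3N^2}$. Markov's inequality gives the claim. ∎

Rounding changes the minimum defining $\hat c$ by at most $n\eta$. The two claims therefore give
$$\Delta_f\le4N\sqrt\delta+(n+2)\eta$$
with probability at least $1-\varepsilon-o(1)$. This is a closed condition on $(\varphi_l)$. Passing to the limit and then letting $\eta\to0$, we get $\Delta_f\le4N\sqrt\delta$ with probability at least $1-\varepsilon$.

For profiles we always have $c(W+E_f)\le c(W)+k\alpha$, so $\Delta_f\le k\alpha$. Thus $\mathbb E_f\Delta_f\le\varepsilon k\alpha+4m\alpha\sqrt\delta\le(1-\theta)k\alpha$. ∎

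### B. Proof of Lemma 2

A precursor of this lemma, for linear queries with $n=4$ and $k=b=2$, is the overlap bound in [7, Lemma 1]. We delete one node at a time. The first two claims concern an arbitrary family of subspaces $W_1,\dots,W_j$ of $V$, where $2\le j\le n$. For $s\ge0$, put
$$g(s)=\max_U\Big[\sum_l\dim(W_l\cap U)-s\dim U\Big].$$
The bracket is supermodular in $U$, so it has a largest maximizer $U(s)$. These subspaces form the Harder–Narasimhan filtration of the family; see, e.g., [12]. Define $g_i(s)$ and $U_i(s)$ in the same way with $W_i$ omitted.

Suppose that $e,e'$ are supermodular, with largest maximizers $U,U'$, and that $e-e'$ is nondecreasing. Then
$$e(U+U')-e(U)\ge e(U')-e(U\cap U')\ge e'(U')-e'(U\cap U')\ge0,$$
so $U'\subseteq U$. It follows that $U(s)$ decreases with $s$. Since $\dim(W_i\cap U)$ and $\dim U-\dim(W_i\cap U)$ are nondecreasing in $U$, it also follows that
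$$U(s+1)\subseteq U_i(s)\subseteq U(s).\tag{7}$$
The function $g$ is piecewise linear with slope $-\dim U(s)$, and $g(j)=0$. Therefore
$$g(s)=\int_s^j\dim U(x)\,dx,\qquad g_i(s)=\int_s^{j-1}\dim U_i(x)\,dx,\qquad g(0)=\sum_l\dim W_l.\tag{8}$$

The next claim is an inequality of Brascamp–Lieb type. Its reduction to quotients follows the idea of factoring through critical subspaces [13].

**Claim 3.** *Every submodular $\varphi$ satisfies $\sum_l\varphi(W_l)\ge\int_0^j\varphi(U(s))\,ds$. The corresponding inequality holds with $W_i$ omitted.*

*Proof.* The argument applies to any nonempty family. We may assume $\varphi(0)=0$. For a chain $0=C_0\subset\dots\subset C_r=V$ and any $W$, submodularity gives
$$\varphi(W)=\sum_h\big[\varphi(W\cap C_h)-\varphi(W\cap C_{h-1})\big]\ge\sum_h\big[\varphi((W\cap C_h)+C_{h-1})-\varphi(C_{h-1})\big].\tag{9}$$

First suppose that $\sum_l\dim(W_l\cap U)\le s\dim U$ for all $U$, with equality for $U=V$. We show that $\sum_l\varphi(W_l)\ge s\varphi(V)$. Build a chain by choosing $C_h\supsetneq C_{h-1}$ to minimize
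$$\lambda_h=\frac{\varphi(C_h)-\varphi(C_{h-1})}{\dim C_h-\dim C_{h-1}}.$$
Then $\lambda_1\le\lambda_2\le\cdots$. Put $u_h=\sum_l\dim(W_l\cap C_h)$, so that $u_h\le s\dim C_h$ with equality at both ends of the chain. By (9) and summation by parts,
$$\sum_l\varphi(W_l)\ge\sum_h\lambda_h(u_h-u_{h-1})\ge s\sum_h\lambda_h(\dim C_h-\dim C_{h-1})=s\varphi(V).$$

In general, let the $C_h$ be the distinct values of $U(s)$, and let $s_h$ be the largest $s$ with $U(s)=C_h$, for $h\ge1$. Both $C_{h-1}$ and $C_h$ are maximizers at $s_h$. So the images of the $W_l\cap C_h$ in $C_h/C_{h-1}$ satisfy the hypothesis of the previous paragraph with $s=s_h$. Applying that paragraph to each term of (9) gives
$$\sum_l\varphi(W_l)\ge\sum_hs_h\big[\varphi(C_h)-\varphi(C_{h-1})\big]=\int_0^j\varphi(U(s))\,ds.\qquad∎$$

**Claim 4.** *If $a,t\ge0$ are integers with $a+t=j-1$, then $\sum_ig_i(a)\le t\,g(a)+a\,g(a+1)$.*

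*Proof.* Write $U_i=U_i(a)$, and choose distinct $x_1,\dots,x_j\in\mathbb F$. Let $\mathcal M$ be the $\mathbb F[z]$-module of polynomials $P$ with coefficients in $V$ such that $P(x_i)\in U_i$ for all $i$. Let $L_d$ be the space of coefficients of $z^d$ in its elements of degree at most $d$, and put $\ell_d=\dim L_d$. Define $\mathcal M^l$ and $L^l_d$ in the same way, omitting the condition at $x_l$.

Multiplication by $z-x_l$ maps $\mathcal M^l$ into $\mathcal M$, so $L_d\subseteq L_d^l\subseteq L_{d+1}$. By interpolation, $\sum_{d<j}\ell_d=\sum_i\dim U_i$. With subscripts indicating degree bounds, put
$$\kappa_l=\dim\mathcal M^l_{<a}-\dim\mathcal M_{<a}=\sum_{d<a}\dim(L^l_d/L_d).$$

Again by interpolation, the elements of $\mathcal M^l_{<j-1}$ with coefficients in $W_l$ form a space of dimension $\sum_{i\ne l}\dim(W_l\cap U_i)$. Filtering this space by degree gives
$$\sum_{i\ne l}\dim(W_l\cap U_i)\le\sum_{d<j-1}\dim(W_l\cap L^l_d)\le\kappa_l+\sum_{d<j,\ d\ne a}\dim(W_l\cap L_d).$$
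Now sum over $l$. Bound $\sum_l\dim(W_l\cap L_d)$ by $g(a+1)+(a+1)\ell_d$ when $d<a$, and by $g(a)+a\ell_d$ when $d>a$. After subtracting $a\sum_i\dim U_i$ we obtain
$$\sum_ig_i(a)\le t\,g(a)+a\,g(a+1)+\sum_l\kappa_l-\sum_{d<a}(\ell_a-\ell_d).$$

It remains to show that $\sum_l\kappa_l\le\sum_{d<a}(\ell_a-\ell_d)$. We count zeros of a determinant, as is done for subspace designs in [14]. Choose $P_1,\dots,P_{\ell_a}\in\mathcal M$ so that, for each $d\le a$, the leading coefficients of those of degree at most $d$ form a basis of $L_d$. Then $\sum_h\deg P_h=\sum_{d<a}(\ell_a-\ell_d)$. By cancelling leading terms, every element of $\mathcal M$ of degree at most $a$ is an $\mathbb F[z]$-combination of the $P_h$. The combination is unique, because the leading coefficients are independent.

For $P\in\mathcal M^l_{<a}$, write $(z-x_l)P=\sum_hv_h(z)P_h$. The vector $(v_h(x_l))_h$ is a linear relation among the $P_h(x_l)$. If this vector is zero, then $P\in\mathcal M$. Hence the matrix with columns $P_h(x_l)$ has nullity at least $\kappa_l$. Every maximal minor of the matrix with columns $P_h(z)$ therefore vanishes to order at least $\kappa_l$ at $x_l$. Some such minor is nonzero, and its degree is at most $\sum_h\deg P_h$. ∎

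**Claim 5.** *If $|S|=j\ge2$ and $t$ is an integer with $0\le t\le j-1$, then*
$$\sum_{l\in S}\psi_{S\setminus\{l\}}(t)\ge(j-1-t)\,\psi_S(t)+t\,\psi_S(t+1).$$

*Proof.* Let $a=j-1-t$ and $\Phi=\sum_{i\in S}\varphi_i$. Let $W_l$ attain $\psi_{S\setminus\{l\}}(t)$, and apply the preceding notation to the family $(W_l)_{l\in S}$. By Claim 3, the left side is
$$t\,g(0)+\sum_i\sum_{l\ne i}\varphi_i(W_l)\ \ge\ t\,g(0)+\sum_i\int_0^{j-1}\varphi_i(U_i(s))\,ds.$$
By (7) and Definition 3,
$$\varphi_i(U_i(s))\ge\varphi_i(U(s)),\qquad \varphi_i(U_i(s))\ge\varphi_i(U(s+1))-\dim U_i(s)+\dim U(s+1).$$
Use the first bound for $s\le a$ and the second for $s>a$. By (8), the left side of the claim is at least
$$t\,g(0)+\int_0^a\Phi(U(s))\,ds+\int_{a+1}^j\Phi(U(s))\,ds-\sum_ig_i(a)+j\,g(a+1).$$
In the first integral, use $\Phi(U)\ge\psi_S(t)-t\dim U$. In the second, use $\Phi(U)\ge\psi_S(t+1)-(t+1)\dim U$. This leaves
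$$a\,\psi_S(t)+t\,\psi_S(t+1)+\Big[t\,g(a)+a\,g(a+1)-\sum_ig_i(a)\Big].$$
The bracket is nonnegative by Claim 4. ∎

We can now finish the proof of Lemma 2. Let $\bar\psi_j(t)$ be the average of $\psi_S(t)$ over $|S|=j$. For integers $0\le t\le j-1$, Claim 5 gives
$$j\,\bar\psi_{j-1}(t)\ge(j-1-t)\,\bar\psi_j(t)+t\,\bar\psi_j(t+1).\tag{10}$$
Let $J_j$ be the size of the intersection of a fixed $k$-set with a random $j$-set. The functions $\mathbb E\min\{t,J_j\}$ satisfy (10) with equality. To see this, delete a random element of the $j$-set and use the identity
$$(j-x)\min\{t,x\}+x\min\{t,x-1\}=(j-1-t)\min\{t,x\}+t\min\{t+1,x\},$$
which holds for integers $0\le x\le j$.

Each $\psi_S$ is concave and nondecreasing in $t$, with $\psi_S(0)=0$. Hence
$$\bar\psi_j(t)\ge\frac{\psi_{[n]}(k)}k\,\mathbb E\min\{t,J_j\}$$
holds for $j=n$, where $J_n=k$. The coefficients in (10) are nonnegative, so downward induction gives the same inequality for every $j\ge b$ and all integers $0\le t\le j$. Take $j=b$. The left side is concave and the right side is linear between consecutive integers, so the inequality extends to all $t\in[0,b]$. ∎

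## References

[1] R. Tajeddine, O. W. Gnilke and S. El Rouayheb, "Private information retrieval from MDS coded data in distributed storage systems," arXiv:1602.01458.

[2] B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan, "Private information retrieval," *J. ACM*, vol. 45, 1998.

[3] H. Sun and S. A. Jafar, "The capacity of robust private information retrieval with colluding databases," arXiv:1605.00635.

[4] K. Banawan and S. Ulukus, "The capacity of private information retrieval from coded databases," arXiv:1609.08138.

[5] R. Freij-Hollanti, O. Gnilke, C. Hollanti and D. Karpuk, "Private information retrieval from coded databases with colluding servers," arXiv:1611.02062.

[6] Y. Zhang and G. Ge, "A general private information retrieval scheme for MDS coded databases with colluding servers," arXiv:1704.06785.

[7] H. Sun and S. A. Jafar, "Private information retrieval from MDS coded data with colluding servers: Settling a conjecture by Freij-Hollanti et al.," arXiv:1701.07807.

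[8] L. Holzbaur, R. Freij-Hollanti, J. Li and C. Hollanti, "Towards the capacity of private information retrieval from coded and colluding servers," arXiv:1903.12552.

[9] R. Sun, R. Tao, J. Xu and Y. Zhang, "A disguise-and-squeeze PIR scheme for the MDS-TPIR setting and beyond," arXiv:2603.10769.

[10] R. Sun and Y. Zhang, "The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers," arXiv:2610.37412.

[11] K.-M. Chung, S. Guo, Q. Liu and L. Qian, "Tight quantum time-space tradeoffs for function inversion," *Proc. IEEE FOCS*, 2020.

[12] E. Breuillard and N. de Saxcé, "A subspace theorem for manifolds," arXiv:2101.04055.

[13] J. Bennett, A. Carbery, M. Christ and T. Tao, "The Brascamp–Lieb inequalities: Finiteness, structure and extremals," *Geom. Funct. Anal.*, vol. 17, 2008.

[14] V. Guruswami and S. Kopparty, "Explicit subspace designs," *Combinatorica*, vol. 36, 2016.
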